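\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cA}{\mathcal A}
\newcommand{\hT}{\mathit{TO}}
\newcommand{\pro}{\mathsf P}
\newcommand{\re}{\mathsf R}
\newcommand{\SSIS}{\mathrm{SSIS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Universal Routing with Subexponential Delay\\ in Bounded-Degree Multi-hop Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study worst-case packet delay in the adversarial model of multi-hop radio networks of Chlebus, Cholvi and Kowalski, where a transmission oracle makes each link available at least once every $h$ rounds. In that model, Shortest-In-System is stable with proactive hearing control at rates below $1/h$, with bounds exponential in the route length $d$. It is unstable with reactive hearing control.

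We give a deterministic distributed scheduling policy that is stable with either hearing control at all rates up to and including $1/h$. Suppose that the rate is at most $\rho/h$ for a fixed $\rho<1$, the burstiness is $b$, and the degrees are at most $\Delta$. When tuned to these parameters, the policy has delay $bh\cdot2^{O(\sqrt{d\log\Delta\log 2d})}$, whatever the size of the network. We also prove a lower bound for all deterministic policies that do not know the topology and send no control messages of their own. For fixed $\rho$, $b$ and $\Delta\ge3$, and for $h\ge\max\{6,\Delta\}$, the best delay that such a policy can guarantee independently of the network size is $h\cdot2^{\Theta(\sqrt{d\log d})}$. The dependence of the exponent on $\Delta$ is determined as well.
\end{abstract}

\section{Introduction}

A node of a radio network cannot use its links at will, because overlapping transmissions collide. Chlebus, Cholvi and Kowalski~\cite{CCK} separated this difficulty from the management of queues. In their model, a \emph{transmission oracle} decides when nodes may transmit, and it makes each link usable at least once every $h$ rounds. A \emph{scheduling policy} decides which packet to send. The scheduler learns whether a link is usable either before it chooses (\emph{proactive} hearing control) or only afterwards (\emph{reactive} hearing control). An adversary injects packets with rate $r$ and burstiness $b$, along routes of at most $d$ links.

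The main positive result of~\cite{CCK} is that Shortest-In-System (SIS) and Longest-In-System (LIS) are stable with proactive control. The analysis of SIS requires $r<1/h$, and its bounds on queues and delays grow like $(1-rh)^{-d}$. With reactive control, SIS is shown to be unstable. In this article we ask how far a better scheduler can reduce the dependence on $d$, while keeping the bound independent of the size of the network.

\paragraph{Related work.}
Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}. The latter paper proves wireline bounds exponential in $d$ for SIS and LIS. It also gives a randomized protocol whose delays are polynomial with high probability, using random initial delays in the spirit of Leighton, Maggs and Rao~\cite{LMR}. Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} obtained a deterministic distributed protocol by letting every source derandomize its own delays. Its delay is polynomial, but it grows at least linearly with the number of links. Haeupler et al.~\cite{HPRSZ} gave deterministic local schedules for static routing along paths from a small set known in advance. For adversarial routes at a fixed fraction of capacity, all the deterministic distributed bounds that we know of are thus either exponential in $d$ or polynomial in the network size.

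Andrews and Zhang~\cite{AZ} proved lower bounds superpolynomial in $d$ for a class of deterministic distributed wireline protocols that includes LIS. They also showed that a common framework for bounding delays can only give superpolynomial bounds. Theirs is the closest predecessor of our lower bound. At the critical wireline rate $1$, Gamarnik~\cite{G} showed that Nearest-To-Source (NTS) is stable, and Ros\'en and Tsirkin~\cite{RT} showed that delays cannot be bounded in general. Later work on radio networks~\cite{CCGJK,CGJK} concerns mainly the rates that can be sustained in the presence of interferences.

We note that~\cite[Theorem~3]{CCK} states a delay bound for LIS that is linear in $d$. We do not take it as a benchmark, because the last inequality in the proof of~\cite[Lemma~5]{CCK} does not follow from the preceding one. Moreover, that argument uses $d$ only as a bound on the length of routes, and for this meaning of $d$ a linear bound is excluded by Theorem~\ref{thm:lower} below.

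\paragraph{Our results.}
Let $\Delta$ bound the degrees of the network, let $\lg$ denote the binary logarithm, and put
\[
\Psi(d,\Delta)=\sqrt{d\,\Lambda\,\lg(2d/\Lambda)},\qquad\text{where }\Lambda=\min\{d,\lg\Delta\}.
\]
This is $\Theta(\sqrt{d\log d})$ for constant $\Delta$, it is $o(d)$ whenever $\Delta=2^{o(d)}$, and it is always $O(d)$. Fix $0<\rho<1$. The constants hidden below depend only on $\rho$.

Our main result (Theorem~\ref{thm:main}) is a deterministic distributed policy, \emph{Staggered SIS}, which is stable with either hearing control at every rate $r\le1/h$. When it is suitably tuned and $r\le\rho/h$, every packet has delay at most
\[
bh\cdot 2^{O(\Psi(d,\Delta))},
\]
and every queue holds at most $b\cdot2^{O(\Psi(d,\Delta))}$ packets. For example, in an $n$-node network of constant degree with routes of length $O(\log n)$, the delay is $bh\cdot n^{o(1)}$, while both kinds of earlier bounds are $n^{\Omega(1)}$. Another tuning gives delay $h(b+n\lg 2n)(2d)^{O(1)}$ in every network. So for fixed $\rho$ the policy also provides a radio counterpart of the bound of~\cite{AFGZ}.

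The exponent $\Psi$ is optimal up to a constant factor among \emph{local} policies (Theorem~\ref{thm:lower}). These are the deterministic policies that do not know the topology and send no control messages of their own. They may read whole routes, rewrite headers, hold packets back, and use a global clock and unlimited memory. If $h\ge6$, $3\le\Delta\le h$ and $d$ is large enough, then every local policy incurs delay $h\cdot2^{\Omega(\Psi(d,\Delta))}$ in some network, already for $r=\rho/h$ and $b=1$. The networks in this proof are very large, so the result concerns bounds that are independent of $n$. The condition $\Delta\le h$ is natural, since a radio node hears at most one neighbor per round.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper}, which can be read independently of it, presents and analyzes the policy. Section~\ref{sec:concl} summarizes the results and lists open problems.

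\section{Technical Preliminaries}
\label{sec:prelim}

We recall the model of~\cite{CCK} and make explicit what a scheduler knows.

\subsection{Model}

A network is a simple graph with $n$ nodes, named $0,\dots,n-1$. Each edge provides two directed links. Time is divided into rounds, and a node transmits at most one packet per round. Every packet carries its \emph{itinerary}, which is a simple path, and a node discards any packet of which it is not the intended recipient. We write $d$ for an upper bound on the number of links of an itinerary. In particular, $d$ may be the length of the longest simple path, as in~\cite{CCK}.

Every node has one queue. A packet that is injected into a node in round $t$, or is heard there in round $t$ and must be forwarded, is in the queue from round $t+1$ on. The \emph{age} in round $\tau$ of a packet injected in round $t$ is $\tau-t$. Its \emph{delay} is its age when its destination hears it.

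A link $(u,w)$ is \emph{up} in a round if the oracle lets $u$ transmit and $w$ would hear the transmission. An oracle belongs to $\hT_h$ if every link for which a packet waits during $h$ consecutive rounds is up in at least one of them. With proactive control $\pro$, the scheduler is told which of its links are up before it chooses a packet. With reactive control $\re$, it chooses first and is then told whether the packet was heard. A packet \emph{leaves} a node when it is heard by the next one.

\begin{definition}
A scheduling policy is \emph{local} if the actions of each node are determined by the following data: the number $n$ and the parameters $h,b,r,d,\Delta$; the round number; the names of the node and of its neighbors; what the oracle and the hearing control have reported about the node's own transmissions; and the history of the packets that have been in its queue. A node may write arbitrary data into the headers of the packets that it holds.
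\end{definition}

SIS, LIS and the other standard priority rules are local when ties are broken by such data. So is the protocol of~\cite{AFGZ}.

\subsection{Network Stability}

The adversary $\cA(b,r)$, where $b\ge1$, obeys one constraint. For every node $v$ and every interval of $L$ rounds, at most $rL+b$ packets injected in the interval have $v$ on their itineraries. An execution is \emph{stable} if the number of queued packets stays bounded. A policy is \emph{universally stable} with $\hT_h$ and a given hearing control if all its executions are stable, for all networks, all oracles in $\hT_h$, and all adversaries with $r\le1/h$. No higher rate can be sustained for all oracles in $\hT_h$.

\section{A general lower bound}
\label{sec:lower}

In this section we bound from below the delay of every local policy. We cut itineraries into stages and consider the latest time at which the adversary can make a packet finish a stage. This time is a deadline that the policy always meets, and it is also a release time that the adversary can enforce for the next stage. We merge packets with similar release times and deadlines into streams, and repeat the argument for streams on shorter pieces of the route. Finally, we make many streams cross at one node.

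Fix $0<\rho<1$, $h\ge6$ and $3\le\Delta\le h$. Throughout the section, we consider a local policy whose delays are at most $D_0$ in all trees of degree at most $\Delta$, with the oracles described below, against $\cA(1,\rho/h)$ with itineraries of at most $d$ links. Put
\begin{gather*}
D=\lfloor D_0/h\rfloor+1,\qquad p=\lceil1/\rho\rceil,\qquad q=\min\{\Delta-1,\lfloor h/3\rfloor\},\\
\ell=\lceil\log_q 2D\rceil,\qquad \kappa=\lceil\sqrt\ell\,\rceil+1,\qquad \ell'=\lceil2\log_q(\kappa+1)\rceil .
\end{gather*}
Note that $q\ge2$ and $q\le\Delta\le q^3$.

\subsection{Instances}

A \emph{cell} is a path of $6\ell'$ nodes. A \emph{stage} is a path formed by $3\ell$ nodes, then $2\kappa$ cells, and then $3\ell$ more nodes. It has $\mu=6\ell+12\kappa\ell'=O(\ell)$ nodes. Let $s=\lfloor(d-1)/\mu\rfloor$. Our aim is an upper bound on $s$, so we may assume that $s\ge1$.

All itineraries will consist of a source, $s$ stages and a destination, so they have at most $d$ links. We regard the source as stage $0$. The nodes of an itinerary are numbered $-1,0,\dots,s\mu$, and the \emph{level} of a node is its number modulo $3$. Thus the source has level $2$, and the cells and the stages $1,\dots,s$ begin at level $0$ and end at level $2$.

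Time is divided into \emph{frames} of $h$ rounds, numbered from $1$. The $2D$ frames $p,2p,\dots,2Dp$ are called \emph{slots}. Packets are injected only in the first rounds of slots, and all have the same content.

\begin{definition}
An \emph{instance} is a finite set of packets, each with a slot and an itinerary as above, together with a linear order and a coloring of the nodes, such that:
\begin{enumerate}
\item the union of the itineraries is a tree of degree at most $q+1$, and each destination lies on only one itinerary;
\item the order increases along every itinerary, so each edge is used in only one direction;
\item packets whose itineraries share a node have different slots;
\item each color is a pair $(a,i)$, where $a$ is the level of the node on every itinerary through it and $0\le i<q$, and nodes at distance one or two have different colors.
\end{enumerate}
\end{definition}

To run an instance, we choose $n$ and give the nodes names that respect the order. The unused names form an idle path attached to a destination. A node of color $(a,i)$ may transmit in round $aq+i$ of each frame, counting from $0$, and the coloring is continued along the idle path. There are no collisions, so all the links of a node are up whenever it may transmit. Hence this oracle is in $\hT_h$, and $\pro$ and $\re$ behave alike. By condition~3, the injections are allowed for $\cA(1,\rho/h)$. We will use two properties of the oracle:
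\begin{itemize}
\item[(O1)] a node transmits at most one packet per frame;
\item[(O2)] a packet that leaves a node of level $2$ does not move again in the same frame.
\end{itemize}

The \emph{outcome} of a run records the frame in which each packet leaves each node. For a packet with slot $t$, these frames lie in $[t,t+D)$. So an instance has finitely many possible outcomes. We first remove their dependence on names, by the Ramsey argument familiar from~\cite{FL,NS}.

\begin{lemma}
\label{lem:ramsey}
An outcome can be assigned to every instance so that the following holds. For every $K$, there are $n$ and a set of $K$ names such that every instance with at most $K$ nodes has its assigned outcome whenever it is run with this $n$ and with names from this set.
\end{lemma}

\begin{proof}
Call an assignment of outcomes to the instances with at most $K$ nodes \emph{$K$-good} if such $n$ and such a set exist. Up to isomorphism there are finitely many of these instances, so there are finitely many assignments, and their number does not depend on $n$.

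Given $n$, label each $K$-element set of names by the assignment obtained when every instance is run with the smallest names of the set. By Ramsey's theorem, for large $n$ there is a set $H$ of $2K$ names all of whose $K$-element subsets have the same label. Every subset of the lower half of $H$ is an initial segment of a $K$-element subset of $H$. So the common label is $K$-good.

The restriction of a $(K+1)$-good assignment is $K$-good. By K\"onig's lemma, some assignment on all instances restricts to a $K$-good one for every $K$.
\end{proof}

From now on, statements about when packets move in an instance refer to its assigned outcome.

A stage or a cell is a \emph{corridor} for a set of packets if it is common to their itineraries, its nodes lie on no other itinerary, and its nodes have degree two. Deleting the edge that enters a corridor splits the tree into two parts. The part without the corridor is its \emph{back}. No packet enters the back from outside.

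\begin{lemma}
\label{lem:glue}
Let $e\ge1$. Consider at most $q^e$ instances $X_a$, each with a corridor $C_a$. Suppose that the corridors have the same number of nodes, at least $2e+4$, and that packets of different corridors have different slots. Then an instance $Y$ can be obtained from disjoint copies of the $X_a$, by identifying and recoloring corridor nodes only, such that:
\begin{enumerate}
\item[(a)] the corridor nodes at distance at least $e+1$ from both ends are common to all the corridors, and those at distance at least $e+2$ have degree two;
\item[(b)] every node in the back of $C_a$ transmits the same packets in the same frames in $Y$ as in $X_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the corridors distinct words of length $e$ over $\{0,\dots,q-1\}$. The \emph{depth} of a corridor node is its distance from the nearer end. Nodes of depth $0$ are left unchanged. Two nodes that occupy the same position in their corridors, at depth $\delta$ with $1\le\delta\le e$, are identified if their words agree in the first $e+1-\delta$ letters. The last of these letters becomes the second component of the node's color. At each position of depth at least $e+1$, all the nodes are identified and get second component $0$.

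The corridors now form an in-tree, followed by a path of at least two nodes, followed by an out-tree. Each of the two remaining parts of each $X_a$ hangs from this tree by one edge. So we have a tree of degree at most $q+1$, and (a) holds. Condition~3 follows from the assumption on slots. Two nodes of the same level within distance two have a common successor or a common predecessor. If either of them was recolored, then they are siblings in the in-tree or in the out-tree, and their letters differ. Otherwise they already had different colors in one $X_a$. This gives condition~4.

To define the order, add the copies one at a time. Each new copy meets the union of the earlier ones in a subpath of its corridor, along which both orders increase. Two linear orders that agree on their common elements have a common linear extension. Hence $Y$ has an order that extends those of all the $X_a$.

For (b), run $Y$ with $n$ and names given by Lemma~\ref{lem:ramsey}, and run $X_a$ with the same $n$ and the names that its nodes have in $Y$. In the two runs, the nodes in the back of $C_a$ have the same names, neighbors, colors and injected packets, including the itineraries. No packet enters the back. Since the policy is local, induction on the rounds shows that these nodes act identically.
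\end{proof}

\subsection{Packets and streams}

Let $t$ be a slot and $0\le j\le s$. A \emph{$(t,j)$-scenario} is an instance with a marked packet of slot $t$ whose nodes after stage $j$ lie on no other itinerary. A single packet is an example. Let $F_j(t)$ be the latest frame, over all $(t,j)$-scenarios, in which the marked packet leaves stage $j$. A $(t,j-1)$-scenario is also a $(t,j)$-scenario, so (O2) gives
\[
t\le F_0(t)<F_1(t)<\dots<F_s(t)<t+D .
\]
For $1\le j\le s$, the \emph{span} of the pair $(t,j)$ is the interval of frames $(F_{j-1}(t),F_j(t)]$. A \emph{stream} is a nonempty set of such pairs with distinct slots.

\begin{definition}
Let $S$ be a stream and $0\le i\le2\kappa$. An \emph{$(S,i)$-scenario} is an instance with a marked packet of slot $t$ for each $(t,j)\in S$, whose stage $j$ is called its \emph{marked stage}, such that:
\begin{enumerate}
\item all the marked stages have the same sequence of $2\kappa$ cells;
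\item the cells $i+1,\dots,2\kappa$ are corridors for the set of marked packets;
\item the nodes that a marked packet visits after its marked stage lie on no other itinerary.
\end{enumerate}
\end{definition}

A marked packet \emph{passes gate $0$} when it enters the first common cell. For $i\ge1$, it \emph{passes gate $i$} when it leaves the $i$th one. For a \emph{rank} $u\in\{1,\dots,|S|\}$, consider the frame in which gate $i$ is passed by a marked packet for the $u$th time. Let $G^S_i(u)$ be the maximum of this frame over all $(S,i)$-scenarios.

\begin{lemma}
\label{lem:stream}
Every stream $S$ has $(S,i)$-scenarios for all $i$, and for every rank $u$,
\[
\min_{(t,j)\in S}F_{j-1}(t)<G^S_0(u)<G^S_1(u)<\dots<G^S_{2\kappa}(u)\le\max_{(t,j)\in S}F_j(t).
\]
\end{lemma}

\begin{proof}
For each $(t,j)\in S$, take a $(t,j-1)$-scenario that attains $F_{j-1}(t)$. Stage $j$ is a corridor for its marked packet. Since $|S|\le2D\le q^\ell$, we can apply Lemma~\ref{lem:glue} to these corridors with $e=\ell$. The cells lie at distance at least $3\ell\ge\ell+2$ from both ends, so the result is an $(S,0)$-scenario. By part (b), the packet of $(t,j)$ still leaves stage $j-1$ in frame $F_{j-1}(t)$. With (O2), this gives the first inequality.

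Every $(S,i-1)$-scenario is an $(S,i)$-scenario, and by (O2) each marked packet passes gate $i$ in a later frame than gate $i-1$. This gives the middle inequalities. The last one holds because, by condition~3, an $(S,i)$-scenario is a $(t,j)$-scenario for each $(t,j)\in S$.
\end{proof}

For an interval of frames $I$ and $1\le i\le 2\kappa$, let $f(S,i,I)$ be the number of ranks $u$ such that $(G^S_{i-1}(u),G^S_i(u)]\subseteq I$.

\begin{lemma}
\label{lem:cross}
Consider at most $(\kappa+1)^2$ streams, no two of which share a slot, and an index $i_S\in\{1,\dots,2\kappa\}$ for each stream $S$. Then $\sum_S f(S,i_S,I)\le|I|$ for every interval of frames $I$.
\end{lemma}

\begin{proof}
Discard the streams that contribute zero. For each remaining $S$, let $u_S$ and $u'_S$ be the smallest and the largest rank counted. Take an $(S,i_S-1)$-scenario that attains $G^S_{i_S-1}(u_S)$. Its cell $i_S$ is a corridor. Apply Lemma~\ref{lem:glue} to these corridors with $e=\ell'$. Let $Y$ be the resulting instance, and let $v$ be a node common to all the corridors.

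Fix $S$ and drop it from the notation. By Lemma~\ref{lem:glue}(b), at most $u-1$ marked packets pass gate $i-1$ in $Y$ before frame $G_{i-1}(u)$. By (O2), node $v$ transmits at most $u-1$ of them up to and including that frame. On the other hand, $Y$ is an $(S,i)$-scenario, because only nodes of cell $i$ were identified with other nodes. Hence $v$ transmits at least $u'$ marked packets by frame $G_i(u')$.

So $v$ transmits at least $u'-u+1\ge f(S,i,I)$ marked packets of $S$ during $(G_{i-1}(u),G_i(u')]$, which is contained in $I$. This holds for all the streams in the same instance $Y$, and (O1) completes the proof.
\end{proof}

\begin{lemma}
\label{lem:stages}
The inequality $s\le8p\beta$ holds, where $\beta=\lceil\log_\kappa2D\rceil$.
\end{lemma}

\begin{proof}
There are $2Ds$ pairs $(t,j)$, and the lengths of their spans lie in $[1,D)$. So for some power $L<D$ of $\kappa$, at least $2Ds/\beta$ spans have length in $[L,\kappa L)$. For each slot, list its spans of this kind in order of time, and keep the first, the third, and so on. At least $Ds/\beta$ pairs are kept.

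Divide the frames into consecutive \emph{blocks} of $L$ frames, starting with frame $1$. The \emph{hull} of a kept pair is the union of the blocks that meet its span. It consists of at most $\kappa+1$ blocks. Two kept spans with the same slot have at least $L$ frames between them, so their hulls are disjoint. Therefore the kept pairs with a given hull form a stream. Moreover, the streams whose hulls contain a given block share no slot, and there are at most $(\kappa+1)^2$ of them.

Let $S$ be one of these streams and let $u$ be a rank. By Lemma~\ref{lem:stream}, the $2\kappa$ intervals $(G^S_{i-1}(u),G^S_i(u)]$ are nonempty, disjoint, and contained in the hull. At most $\kappa$ of them straddle a boundary between blocks, so at least half of them lie within single blocks. Averaging over $i$, we find an index $i_S$ such that
\[
\sum_{\text{blocks }I}f(S,i_S,I)\ge|S|/2 .
\]
Summed over the streams, these quantities total at least $Ds/(2\beta)$.

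By Lemma~\ref{lem:cross}, each block contributes at most $L$ to this total. All the spans end before frame $2Dp+D$, so the blocks that contribute contain at most $2Dp+D+L\le4Dp$ frames. Hence $Ds/(2\beta)\le4Dp$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $0<\rho<1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $h\ge6$ and $3\le\Delta\le h$, and consider any local policy with either hearing control. Then there are a tree of degree at most $\Delta$, a collision-free oracle in $\hT_h$, and an execution against $\cA(1,\rho/h)$ with itineraries of at most $d$ links, in which some packet is not delivered within $h\cdot2^{c\,\Psi(d,\Delta)}$ rounds.
\end{theorem}

\begin{proof}
Suppose that all delays in such executions are at most $D_0$, and let $x=\lg2D$. By Lemma~\ref{lem:stages}, which is trivial for $s=0$, we have $d\le\mu(s+1)\le9p\beta\mu$. Since $\kappa^3\ge2\ell$ and $\ell\le\lceil x\rceil$, we have $\beta=O(x/\lg2\ell)$. As $\mu=O(\ell)$, some $K\ge1$ that depends only on $\rho$ satisfies
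\begin{equation}
\label{eq:lower}
d\le\frac{Kx\ell}{\lg2\ell}.
\end{equation}

If $\ell=1$, then $x\ge d/K=\Omega(\Psi)$. Otherwise, $x/\lg q\le\ell\le2x/\lg q$. The left inequality and~\eqref{eq:lower} give $d\le K\ell^2\lg\Delta$. So $d/\Lambda\le K\ell^2$, and $\lg2\ell=\Omega(\lg(2d/\Lambda))$. The right inequality and~\eqref{eq:lower} give
\[
x^2\ge\frac{d\,\lg q\,\lg2\ell}{2K}=\Omega(\Psi^2),
\]
because $\lg q\ge\Lambda/3$. In both cases $x=\Omega(\Psi)$. Finally, $D_0\ge h(2^{x-1}-1)$ and $\Psi\ge\sqrt d$. So $D_0>h\cdot2^{c\Psi}$ for a suitable $c$ and all large $d$.
\end{proof}

\section{Results by using either hearing control}
\label{sec:upper}

The analysis of SIS in~\cite{CCK} lets the age of a packet grow by a constant factor at every hop. Our policy lets it grow by a factor polynomial in $k$ for every $k$ hops. To this end, the node that holds a packet assigns it an offset, which determines deadlines for its next $k$ hops.

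Offsets followed by per-hop deadlines, and their derandomization at each node separately, come from Andrews et al.~\cite{AFGZ}, where they are used once, at the source. Here the offsets are renewed along the way, so that only nearby nodes contribute rounding errors. The price is that packets of very different ages compete with one another. We handle this by spreading the offsets over many time scales, so that only a small fraction of the older packets is pressing at any one scale.

\subsection{Staggered Shortest-In-System (SSIS)}

We begin with the rule for choosing offsets, which is a standard use of an exponential potential.

\begin{lemma}
\label{lem:balance}
Subsets of a universe of size $U$ arrive one at a time. There is a deterministic on-line rule, which need not know the universe, that gives each set an offset in $\{0,\dots,M-1\}$ with the following guarantee. If $n_e$ of the sets so far contain an element $e$, then at most $2n_e/M+\lg(UM)$ of these have any given offset.
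\end{lemma}

\begin{proof}
Let $n_{e,x}$ count the sets that contain $e$ and have offset $x$, and put $\phi_{e,x}=2^{n_{e,x}}(1+1/M)^{-n_e}$. Give an arriving set $A$ an offset $x$ that minimizes $w_x=\sum_{e\in A}\phi_{e,x}$. The terms with $e\in A$ sum to $w=\sum_{x'}w_{x'}$ before this step, and to $(w+w_x)/(1+1/M)\le w$ after it. The other terms do not change. So the sum of all the terms never exceeds its initial value $UM$. Hence $n_{e,x}\le n_e\lg(1+1/M)+\lg(UM)$, and $\lg(1+1/M)\le2/M$.
\end{proof}

The policy $\SSIS(k,m,J)$ has three positive integer parameters, and we also allow $J=\infty$. Put $M=km$ and $g=km2^{m+1}$.

\paragraph{Phases and windows.}
A packet is in \emph{phase} $j\ge0$ while its age lies in $[g^j,g^{j+1})$. For phase $j$, put $W=mg^j$ and
\[
\lambda_y=2^{\lfloor y/k\rfloor}W,\qquad a_y=\bigl(k+(y\bmod k)\bigr)\lambda_y\qquad(0\le y\le M+k).
\]
The dependence on $j$ is suppressed in the notation. We have
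\[
a_{y+1}-a_y=\lambda_y,\qquad a_y<2k\lambda_y,\qquad a_0\ge g^j,\qquad a_{M+k}=g^{j+1}.
\]
For $y<M+k$, \emph{window $y$} of a packet consists of the $\lambda_y$ rounds in which its age lies in $[a_y,a_{y+1})$. The windows are consecutive and lie within the phase.

\paragraph{Plans.}
For each $j<J$, every node $u$ divides time into periods of $W$ rounds by its own clock. The packets that begin phase $j$ in the queue of $u$ during one period form a \emph{batch}. Node $u$ runs a separate copy of the rule of Lemma~\ref{lem:balance} for each batch.

When a packet joins a batch, let $v_0=u,v_1,\dots$ be the next $k$ nodes that have to transmit it, or all of them if fewer remain. Node $u$ submits the set of pairs $(v_i,i)$ to the rule and obtains an offset $x$. The packet is then \emph{assigned window $x+i$ at $v_i$}, for each $i$. This plan is written in the header and expires at the end of the phase. A packet may be transmitted before its window begins.

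\paragraph{Priorities.}
A packet queued at $v$ is \emph{planned} if it is assigned a window at $v$ in its present phase. Planned packets precede all others. Among them, a lower phase comes first, and within a phase the window that ends earlier comes first. Unplanned packets are ordered by NTS, that is, fewer traversed links come first. Ties are broken arbitrarily.

\paragraph{Transmissions.}
At the start of a round, after plans are made, a node with a nonempty queue and no current packet \emph{selects} a packet of highest priority. This packet stays \emph{current} until it leaves. With $\re$, it is transmitted whenever the oracle permits. With $\pro$, it is transmitted when its link is up, and in other rounds the node may send any packet whose link is up.

\medskip
The policy is local when ties are broken locally, and it needs no global clock. With either hearing control and any oracle in $\hT_h$, a packet selected in round $\tau$ leaves by round $\tau+h-1$. This has the following consequence, which is all that we use about the oracle and the hearing control:
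\begin{itemize}
\item[(S)] a node whose queue is nonempty in $L$ consecutive rounds selects at least $\lfloor L/h\rfloor$ distinct packets in these rounds.
\end{itemize}

\subsection{Stability}

The next lemma adapts the argument for the stability of NTS at the critical rate; see Gamarnik~\cite{G}.

\begin{lemma}
\label{lem:stable}
If $J$ is finite, then $\SSIS(k,m,J)$ is universally stable with $\hT_h$ and either hearing control.
\end{lemma}

\begin{proof}
Consider an execution against $\cA(b,r)$ with $r\le1/h$. Planned packets have age less than $A=g^J$. Let $Q_i$ be the supremum, over all rounds, of the number of queued packets that have traversed fewer than $i$ links. Then $Q_0=0$, and $Q_n$ bounds the number of all queued packets. So it suffices to show that $Q_{i+1}\le n(Q_i+rA+b+2)$.

Fix a node $v$, and call a packet \emph{near} if $v$ is among the first $i+1$ nodes of its itinerary. Suppose that $v$ holds a near packet in round $\tau$. Let $[\sigma,\tau]$ be the longest interval ending at $\tau$ in every round of which it holds one, and let $L=\tau-\sigma+1$. Consider the packets that are selected by $v$ in this interval, or are near and queued at $v$ in round $\tau$.

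By the priority rule, each of them is near or was planned when selected. Those of the second kind were injected after round $\sigma-A$. A near one was not at $v$ in round $\sigma-1$. So either it was injected in round $\sigma-1$ or later, or it was then queued at an earlier node, having traversed fewer than $i$ links. Hence we are considering at most $Q_i+r(L+A)+b$ packets.

By (S), at least $\lfloor L/h\rfloor-1\ge rL-2$ of them left $v$ before round $\tau$. So $v$ holds at most $Q_i+rA+b+2$ near packets in round $\tau$. Summing over $v$ gives the claim.
\end{proof}

\subsection{Delays and queues}

Let $r\le\rho/h$, where $0<\rho<1$. Given $k$, choose $m$ so that
\begin{equation}
\label{eq:m}
m\ge\frac{10\gamma}{1-\rho},\qquad\text{where }\gamma=\lceil\lg2km\rceil .
\end{equation}
For fixed $\rho$, the least such $m$ is $O(\lg2k)$. Also $g\le2^{\gamma+m}\le4^m$. Let $N$ be an upper bound on the number of nodes within distance $k-1$ of any node, and put
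\[
B=h\bigl(b+k^2N\lg(k^2mN)\bigr).
\]

\begin{lemma}
\label{lem:phase}
Suppose that~\eqref{eq:m} holds, $j<J$ and $g^j\ge B$. Then every packet that is assigned a window at a node in phase $j$ leaves that node by the end of the window. In particular, every packet that begins phase $j$ traverses at least $k$ links in this phase or is delivered.
\end{lemma}

\begin{proof}
Suppose otherwise. Among the missed windows of phase $j$, take one whose last round $\tau$ is earliest, and let $v$ be its node. Call a packet \emph{urgent} in a round if it is queued at $v$, is in phase $j$, and is assigned a window at $v$ that ends by round $\tau$. The rounds in which a given packet is urgent form an interval.

A packet whose phase-$j$ window at $v$ ends by $\tau$ becomes urgent no later than the first round of that window. This is clear if its plan was made at $v$. Otherwise, its window at the preceding node ends just before its window at $v$ begins, and that window is met by the choice of $\tau$.

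Let $I=[\sigma,\tau]$ be the longest interval ending at $\tau$ in every round of which some packet is urgent, and let $L=|I|$. The packet that misses its window is urgent throughout that window, so $L\ge W$. No packet is urgent in round $\sigma-1$. By the previous paragraph, every packet that is urgent during $I$ therefore has its window at $v$ contained in $I$.

Every packet that $v$ selects during $I$ is, at that moment, urgent or in a phase lower than $j$. We count these packets in two groups.

\emph{Packets injected in round $\sigma-L/m$ or later.} There are at most $rL(1+1/m)+b$ of them. They include all the packets selected in a lower phase, whose age at selection is less than $g^j=W/m\le L/m$.

\emph{Packets injected earlier.} Such a packet is urgent when selected. Let $y$ be the number of its window at $v$. This window lies in $I$, so $\lambda_y\le L$ and $L/m<a_y<2k\lambda_y$. Thus
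\[
\frac{L}{2km}<\lambda_y\le L .
\]
This leaves at most $\gamma$ values of $\lambda_y$, and so at most $\gamma k$ values of $y$.

Fix one such $y$. The packets whose window at $v$ has number $y$ and lies in $I$ were injected during the interval $I-a_y$. So they began phase $j$ within an interval of $L$ rounds, at nodes within distance $k-1$ of $v$. Hence they belong to at most $N(L/W+2)\le3NL/W$ batches. All the members of these batches were injected within one interval of at most $L+2W\le3L$ rounds. Therefore at most $3rL+b$ of them have $v$ on their itineraries, and each has it in only one position.

A member of a batch gets window $y$ at $v$ exactly when, for some $i$, its set contains $(v,i)$ and its offset is $y-i$. The universe of a batch has at most $kN$ elements. Apply Lemma~\ref{lem:balance} to each batch and each $i<k$, and add the results. The number of packets with this value of $y$ is at most
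\[
\frac{2(3rL+b)}{km}+\frac{3kNL}{W}\lg(k^2mN).
\]

We now combine the two groups with (S), and obtain
\[
\frac Lh-1<rL\Bigl(1+\frac1m\Bigr)+b+\frac{2\gamma}{m}(3rL+b)+\frac{3\gamma k^2NL}{W}\lg(k^2mN).
\]
Multiply by $h/L$, and use $rh\le\rho<1$, $2\gamma\le m$ and $L\ge W\ge mB$. This gives
\begin{align*}
1&<\rho+\frac{1+6\gamma}{m}+\frac hW\Bigl(2b+1+3\gamma k^2N\lg(k^2mN)\Bigr)\\
&\le\rho+\frac{7\gamma}{m}+\frac{3\gamma B}{W}\;\le\;\rho+\frac{10\gamma}{m},
\end{align*}
which contradicts~\eqref{eq:m}.
\end{proof}

\begin{theorem}
\label{thm:tradeoff}
Let $r\le\rho/h$ with $0<\rho<1$, let $k$ and $m$ satisfy~\eqref{eq:m}, and let $J\ge\lceil\log_gB\rceil+\lceil d/k\rceil$. Consider $\SSIS(k,m,J)$ with an oracle in $\hT_h$ and either hearing control, against $\cA(b,r)$ with itineraries of at most $d$ links. Then every packet has delay less than
\[
T=h\bigl(b+k^2N\lg(k^2mN)\bigr)\cdot4^{m(\lceil d/k\rceil+1)},
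\]
and every queue holds at most $rT+b$ packets.
\end{theorem}

\begin{proof}
Let $j_0=\lceil\log_gB\rceil$. Lemma~\ref{lem:phase} applies to the $\lceil d/k\rceil$ phases starting with $j_0$. So every packet is delivered at an age less than $g^{j_0+\lceil d/k\rceil}\le Bg^{\lceil d/k\rceil+1}\le T$. The packets in a queue were therefore all injected in the last $T$ rounds, and there are at most $rT+b$ of them.
\end{proof}

Taking $k=d$, $N=n$ and the least $m$ gives delay $h(b+n\lg2n)(2d)^{O(1)}$ in every network. The degree of this polynomial depends on $\rho$, whereas the wireline bound of~\cite{AFGZ} is polynomial in the inverse of the slack as well. A smaller $k$ removes the dependence on $n$.

\begin{theorem}
\label{thm:main}
For every $0<\rho<1$ there is a constant $C$ with the following property. For all $d,b,h\ge1$ and $\Delta\ge2$, one can choose $k$, $m$ and $J$ so that, with $\hT_h$ and either hearing control:
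\begin{enumerate}
\item $\SSIS(k,m,J)$ is universally stable, including at rate $r=1/h$;
\item in every network of degree at most $\Delta$, against $\cA(b,r)$ with $r\le\rho/h$ and itineraries of at most $d$ links, every delay is at most $bh\cdot2^{C\,\Psi(d,\Delta)}$ and every queue holds at most $b\cdot2^{C\,\Psi(d,\Delta)}$ packets.
\end{enumerate}
\end{theorem}

\begin{proof}
Once $k$ and $N$ are chosen, take the least $m$ and $J$ allowed in Theorem~\ref{thm:tradeoff}. Lemma~\ref{lem:stable} gives the first claim. Since $m=O(\lg2k)$, Theorem~\ref{thm:tradeoff} gives
\begin{equation}
\label{eq:upper}
\lg\frac{T}{bh}=O\Bigl(\lg N+\Bigl(\frac dk+1\Bigr)\lg2k\Bigr).
\end{equation}

If $\lg\Delta\ge d$, take $k=N=1$. Then~\eqref{eq:upper} is $O(d)$, and $\Psi=d$.

Otherwise, $\Lambda=\lg\Delta\ge1$ and $z=d/\Lambda>1$. Take
\[
k=\lceil\Psi/\Lambda\rceil=\bigl\lceil\sqrt{z\lg2z}\,\bigr\rceil\qquad\text{and}\qquad N=\Delta^k .
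\]
Then $\lg N\le2\Psi$ and $\lg2k=O(\lg2z)$. Furthermore, $(d/k)\lg2z\le d\Lambda\lg(2z)/\Psi=\Psi$, and $\lg2z=O(\sqrt z)=O(\Psi)$. So~\eqref{eq:upper} is again $O(\Psi)$. The bound on queues follows from $rT+b\le T/h+b$.
\end{proof}

The parameters $k$ and $m$ depend only on $d$, $\Delta$ and $\rho$. The cutoff $J$ is needed only for the first claim. With $J=\infty$, the second claim holds for all $b$ and $h$ at once, and the nodes need not know them.

\section{Conclusions}
\label{sec:concl}

We have shown that the exponential dependence on the route length in the stability bounds of~\cite{CCK} can be avoided whenever the degrees are subexponential in $d$, and that reactive hearing control suffices for this. For fixed $\rho$ and $b$, with $h\ge6$, $3\le\Delta\le h$ and $d$ large, the best delay that a local policy can guarantee independently of $n$ is $h\cdot2^{\Theta(\Psi(d,\Delta))}$. Table~\ref{tab:summary} collects the bounds.

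\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
Scheduling policy & Proactive & Reactive\\
\hline\hline
SIS~\cite{CCK} & $bh\cdot2^{O(d)}$ & not universally stable\\
\hline
SSIS (Theorem~\ref{thm:main}) & $bh\cdot2^{O(\Psi(d,\Delta))}$ & $bh\cdot2^{O(\Psi(d,\Delta))}$\\
\hline
Any local policy (Theorem~\ref{thm:lower}) & $h\cdot2^{\Omega(\Psi(d,\Delta))}$ & $h\cdot2^{\Omega(\Psi(d,\Delta))}$\\
\hline
\end{tabular}
\caption{Worst-case delay at rate $\rho/h$, for fixed $\rho<1$, over all networks of degree at most $\Delta$. The last row assumes $h\ge6$, $3\le\Delta\le h$ and large $d$.}
\label{tab:summary}
\end{table}

Several questions remain open. The trees in Theorem~\ref{thm:lower} are so large that a delay polynomial in $d$ and $\log n$ is not excluded. The theorem also does not cover schedulers that know the topology or exchange control messages, and it gives no lower bound on queues. Finally, we have not determined how the constant in the exponent depends on $\rho$.

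\end{document}
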